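# Samples, Auxiliary Qubits, or Depth: A Tight Tradeoff for Replica Shadows on a Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica shadows estimate $\mathrm{tr}(O\rho^t)$ for an $n$-qubit state with few samples and no auxiliary qubits, but their circuits for global observables are deep. We prove that on a chain this cannot be avoided. Fix $t\ge2$, the number of replicas per round, and a small constant error. A protocol with $M$ classically adaptive rounds, $a$ auxiliary qubits and depth $D$ must satisfy $D(a+\log 2M)=\Omega(n)$ for two tasks. The first is estimating $\langle\phi|\rho^t|\phi\rangle$ without feed-forward, for all but a doubly exponentially small fraction of known targets $\phi$. The second is estimating an explicit diagonal observable chosen according to $D$. There the bound allows feed-forward, provided measured qubits are not reused. We give matching $t$-replica protocols, up to an additive $O(\log n)$ in depth for fidelities. Thus logarithmic-depth shadows, which estimate every linear fidelity from constantly many samples, have no unitary auxiliary-free analogue on a chain for any $t\ge2$.

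---

*Introduction—*Virtual cooling and virtual distillation require nonlinear quantities $\mathrm{tr}(O\rho^t)$ [2,3]. For a general global observable, each known method pays in one of three ways. Single-copy shadows use exponentially many samples [4]. The generalized swap test runs one control qubit across the whole system [5,6]. Its constant-depth version uses a large auxiliary register [7].

Liu, Li, Yuan, Zhu and Zhou introduced auxiliary-free replica shadows (AFRS) to avoid these costs [1]. For local observables they avoid all three. For global observables at $t=2$, their joint measurement takes up to $n+1$ layers with feed-forward, and they suggest combining it with shallow shadows. The suggestion is plausible. Purity can be measured in constant depth, and linear fidelities can be estimated in depth $O(\log n)$ on a chain without auxiliary qubits [8,9]; see also [10].

Here we show that these two facts cannot be combined. For global observables on a chain, one of the three costs must be paid, and we determine the exchange rate among them.

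Earlier depth–width tradeoffs for these quantities are circuit constructions [7,11]. The closest lower bounds restrict the number of replicas [12,13], so they do not apply once $t$ replicas are available. Light cones show that GHZ-type states need depth [14], but this excludes only particular measurement bases. Our bounds concern the estimation task, with arbitrary gates and post-processing. We know of no earlier bound of this kind.

*Replica shadow estimation—*Let $d=2^n$, and let $S_t|\mathbf x_1\mathbf x_2\cdots\mathbf x_t\rangle=|\mathbf x_2\cdots\mathbf x_t\mathbf x_1\rangle$ be the cyclic shift of $t$ replicas. AFRS applies a common unitary $V$ to each replica and measures in a suitable eigenbasis of $S_t$. A round returns a number $f$ and a string $\mathbf b$ such that
$$\mathbb E\big[f\,\mathbf 1_{\mathbf b=b}\,\big|\,V\big]=\langle b|V\rho^tV^\dagger|b\rangle\qquad\text{for all }b\in\{0,1\}^n.\tag{1}$$
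Since $|f|=1$, the choice $V=\mathbb I$ estimates every bounded diagonal observable in $O(1)$ rounds. A random Clifford $V$ does the same for every fidelity $\langle\phi|\rho^t|\phi\rangle$ [1].

*Framework—*There are $n$ sites, arranged in a chain unless stated otherwise. In each round, site $j$ holds qubit $j$ of each of $k$ fresh replicas. A total of $a$ auxiliary qubits in state $|0\rangle$ are placed on the sites in any way. A layer consists of arbitrary unitaries on disjoint sites or pairs of adjacent sites. After $D\ge1$ layers, all qubits are measured in the computational basis.

A protocol has $M$ rounds, with only classical memory between them. Each circuit may depend on the observable, on random bits, and on earlier rounds. The protocol *estimates* a quantity within $\epsilon$ if it achieves that error with probability at least $2/3$ on every allowed input. Classical computation is unrestricted.

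In a protocol *with feed-forward*, qubits may also be measured between layers, and all later gates may depend on the results. A measured qubit is not used again, since resetting it would supply another auxiliary qubit.

We collect the resources other than depth into
$$w=a+k\log_2(2k)+\log_2M\ \ge1 .\tag{2}$$

*Lower bound for fidelities—*The case of two replicas shows the obstruction. We write $\psi$ for $|\psi\rangle\langle\psi|$.

**Observation 1.** *Let a two-replica pure state $\psi$ have marginals $\psi^{(1)},\psi^{(2)}$. Then $\langle\psi|(O\otimes\mathbb I)S_2|\psi\rangle=\mathrm{tr}(OK)$ for an operator $K$ with $\|K\|_2^2=\mathrm{tr}(\psi^{(1)}\psi^{(2)})$.*

Indeed, if $\Psi$ is the matrix of amplitudes, then $K=\Psi^T\Psi^\dagger$, $\psi^{(1)}=\Psi\Psi^\dagger$ and $\psi^{(2)}=\Psi^T\overline\Psi$.

This overlap measures how strongly a basis vector responds to a typical rank-one $O$. It is at least $1/2$ for the AFRS basis, but only $1/d$ on average for the Bell and computational bases. For a shallow state, a large overlap forces the two replicas to be independent and identical in most regions. We prove that no shallow circuit has a basis of this kind (Lemma 1 in END MATTER), which leads to our main result.

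**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all pure states $\phi$ outside a set of Haar measure at most $e^{-\sqrt d}$, and for all $t\ge2$. Suppose a protocol without feed-forward estimates, for every $\rho$ of rank two, either $\langle\phi|\rho^t|\phi\rangle$ within $3^{-t-1}$ or $\langle\phi|\rho^t|\phi\rangle/\mathrm{tr}\rho^t$ within $1/12$. Then*
$$w\ \ge\ cn/v,\tag{3}$$
*where $v=20D+1$ on a chain, $v=(20D+1)^\nu$ on a $\nu$-dimensional grid, and $v=2^{10D}$ with all-to-all connectivity.*

Take a chain with $a=0$ and $k$ fixed. Constantly many rounds then require depth $\Omega(n)$, and polynomially many require depth $\Omega(n/\log n)$. At the logarithmic depth that suffices for $t=1$, one needs $2^{\Omega(n/\log n)}$ rounds.

Some exceptional targets are unavoidable. For a Pauli string $P$, the operator $(P\otimes\mathbb I)S_t$ is a product of one-site unitaries and can be measured in depth one. Sampling Pauli strings as in [15] therefore handles any known stabilizer target.

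*Lower bound with feed-forward—*The compiled circuit of [1] uses feed-forward. The next result allows it, and concerns an observable whose linear expectation needs no gates at all.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $O=\prod_{i=1}^m\mathrm{CZ}_{j_i,j_i'}$, where the $2m$ sites of the chain are pairwise more than $6D$ apart, and let $t\ge2$. Every depth-$D$ protocol with feed-forward that estimates $\mathrm{tr}(O\rho^t)$ within $2^{-t-1}$ for all $\rho$ satisfies $w\ge cm$.*

*Matching protocols—*Cutting the chain into $m$ blocks reduces the depth by a factor of $m$. Each cut can be paid for with a few auxiliary qubits or with a constant factor in samples.

**Theorem 3.** *Fix $t\ge2$ and $0<\epsilon<1$. For each integer $1\le m\le n$ there are protocols on a chain, with $k=t$ and no feed-forward, that use either*

*(i) $a=O(m)$ and $M=O(1)$, or*

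*(ii) $a=0$ and $M=2^{O(m)}$.*

*They estimate $\mathrm{tr}(O\rho^t)$ within $\epsilon$ in depth $O(n/m)$ for diagonal $O$ with $\|O\|_\infty\le1$, and in depth $O(n/m+\log n)$ for rank-one projectors $O$. Within each of these two classes, the circuits do not depend on $O$.*

The data can thus be reused for $L$ observables at a cost of $O(\log L)$ times more rounds, by median of means [4].

**Corollary 1.** *Fix $k=t\ge2$ and $0<\epsilon\le3^{-t-1}$. Let $M$ exceed a constant depending on $t$ and $\epsilon$. The least depth on a chain that suffices for every diagonal observable of norm at most one, with or without feed-forward, is*
$$D=\Theta\Big(\Big\lceil\frac{n}{a+\log M}\Big\rceil\Big).\tag{4}$$
*Without feed-forward, Eq. (4) also holds for the fidelity with each nonexceptional target of Theorem 1, whenever $a+\log M\le n/\log n$.*

*Discussions—*On a chain, the linear depth of global AFRS is of optimal order among auxiliary-free protocols with constant sample cost. Clean qubits and samples are interchangeable: up to constants, one auxiliary qubit is worth one doubling of the number of rounds.

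The constants in our lower bounds are small, so the results describe scaling and do not give thresholds for present devices. We leave open whether Theorem 1 survives feed-forward, and whether the term $k\log_2(2k)$ is needed.

## END MATTER

*Local structure of a shallow basis—*A circuit $U$ without feed-forward measures in the basis $|\psi_s\rangle=U^\dagger|s\rangle$, $s\in\{0,1\}^{kn+a}$. Throughout, $\mathbb E_s$ is the uniform average, and $\psi^J$ is the marginal of $\psi$ on a set $J$ of sites.

Let $C(J)$ be the forward light cone of $J$, and let $J^+$ be the set of sites whose forward cones meet $C(J)$. If $B$ acts on $J$, then $UBU^\dagger$ acts on $C(J)$. If $B$ acts on $C(J)$, then $U^\dagger BU$ acts on $J^+$. Hence $\psi_s^J$ depends only on the bits of $s$ in $C(J)$, and the marginal on several sets with disjoint cones is a tensor product.

For a site $j$, put $J_0=\{j\}$ and $J_{i+1}=J_i^+$. We call $J_2$ the *window* of $j$.

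**Lemma 1.** *Let $G,G'$ be disjoint nonempty sets of replicas, identified by a bijection. Let $E$ consist of the other replicas and the auxiliary qubits. Define*
$$\delta_s=\min_{\alpha,\eta}\big\|\psi_s^{J_2}-\alpha_G\otimes\alpha_{G'}\otimes\eta_E\big\|_1,$$
*where $\alpha,\eta$ range over states. Then $\mathbb E_s\delta_s\ge1/168$.*

The constant does not depend on the size of the window. This is what makes the dependence on $D$ in Theorem 1 tight.

*Circuit with auxiliary qubits—*Split the chain into $m$ blocks of at most $\lceil n/m\rceil$ sites, and write $S_t=\bigotimes_iS_{(i)}$. We follow [6,7], replacing the GHZ state by a $\mathbb Z_t$ version of the "poor man's cat state" [16].

Give block $i$ a register $r_i\in\mathbb Z_t$ in uniform superposition. Compute each difference $r_{i+1}-r_i$ into a further register, and apply $S_{(i)}^{r_i}$. Moving each $r_i$ through its block and back by swaps does this in depth $O(n/m)$, with $a\le2m\lceil\log_2t\rceil$. Finally, measure the differences, which determine $z_i=r_i-r_1$. Measure each $r_i$ in the Fourier basis, with outcome $y_i$, and measure the replicas.

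Let $y=\sum_iy_i \bmod t$, and let $P_y=t^{-1}\sum_re^{-2\pi\mathrm iyr/t}S_t^r$ be the corresponding eigenprojector of $S_t$. Up to a phase, the auxiliary outcomes apply the Kraus operator
$$t^{1-m}\Big(\bigotimes_iS_{(i)}^{z_i}\Big)P_y$$
to the replicas. Undo the known shifts on the measured bits, let $\mathbf b$ be the string of replica 1, and put $f=e^{2\pi\mathrm iy/t}$. On input $\tau^{\otimes t}$,
$$\Pr[y,b]=\mathrm{tr}\big(|b\rangle\langle b|_1P_y\tau^{\otimes t}\big).$$
With $\tau=V\rho V^\dagger$, this gives Eq. (1) and $\Pr[b\,|\,V]=\langle b|\tau|b\rangle$.

*Circuit without auxiliary qubits—*Here we treat the blocks independently by importance sampling, as in circuit cutting [17]. A data qubit serves as the control in each block.

On one site, let $T_b=|b\rangle\langle b|_1S_t$ for $b\in\{0,1\}$. Since $\mathrm{tr}\,T_b=1$ and $\|T_b\|_\infty=1$, its Pauli expansion is
$$T_b=2^{-t}\mathbb I+\sum_{P\neq\mathbb I}c_{b,P}P,\qquad\sum_P|c_{b,P}|\le2^t .$$
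Each $P\ne\mathbb I$ is conjugate to $X_1$, so it is a sum of two operators $R^\dagger|0\rangle\langle1|_1R$ with $R$ unitary. On a block of $\ell$ sites, telescoping gives
$$\bigotimes_{j=1}^\ell T_{b_j}=2^{-t\ell}\mathbb I+\sum_{p=1}^\ell2^{-t(p-1)}\,\mathbb I^{\otimes(p-1)}\otimes(T_{b_p}-2^{-t}\mathbb I)\otimes\bigotimes_{j>p}T_{b_j}.\tag{5}$$

A *setting* is either a full string $b$, with coefficient $2^{-t\ell}$, or a tuple $(p,b_1,\dots,b_p,P,R)$, with coefficient $2^{-t(p-1)}c_{b_p,P}$. The moduli of the coefficients sum to at most
$$1+\sum_{p\ge1}2^p\,2^{-t(p-1)}\,2^{t+1}\le A:=1+2^{t+3}.\tag{6}$$
Choose each setting with probability equal to its modulus divided by $A$. Assign it the weight $A$ times the phase of its coefficient. With the remaining probability, assign weight zero.

A full string needs no gates. For a tuple, apply $R$ at site $p$, and let the first qubit of that site control the shift on the later sites of the block. This takes depth $O(\ell)$. Read $b_{p+1},\dots,b_\ell$ from replica 1. Measure the control in $X$ or $Y$ with equal probability, and multiply the weight by the outcome or by $\mathrm i$ times the outcome, respectively.

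Since $(X+\mathrm iY)/2=|0\rangle\langle1|$, this realizes $R^\dagger|0\rangle\langle1|_1R\otimes\bigotimes_{j>p}T_{b_j}$ in expectation. Concatenate the strings of all blocks to obtain $\mathbf b$, and multiply their weights to obtain $f$. By Eq. (5), the operator realized for the output $b$ is $\bigotimes_jT_{b_j}=|b\rangle\langle b|_1S_t$. Thus Eq. (1) holds, with $|f|\le A^m$.

## SUPPLEMENTAL MATERIAL

In Sections I–IV, all implied constants are absolute. We use Uhlmann's theorem and two further facts.

* If $h$ is $L$-Lipschitz on $\mathrm U(N)$ in Hilbert–Schmidt distance, then under Haar measure [18, Corollary 17]
$$\Pr[h\ge\mathbb Eh+u]\le e^{-Nu^2/(12L^2)}.\tag{S1}$$
* If two states have trace-norm distance $\beta$, their root fidelity lies between $1-\beta/2$ and $\sqrt{1-\beta^2/4}$ [19].

### I. Reduction to one round

With feed-forward, each outcome $s\in\{0,1\}^{kn+a}$ determines a depth-$D$ unitary $U_s$. Measured qubits are left alone, so the effect of $s$ is $\psi_s$ with $|\psi_s\rangle=U_s^\dagger|s\rangle$. These $2^{kn+a}$ unit vectors resolve the identity, so they still form an orthonormal basis.

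Let $\rho_0,\rho_1$ be states. For each $i$, let $W$ be Haar random on a subspace of dimension at least $d/4$, which may depend on $i$, and the identity on its complement. Put $\omega_i=\mathbb E(W\rho_iW^\dagger)^{\otimes k}$. For a circuit, define
$$\Gamma=\sum_s\big|\langle\psi_s|(\omega_0-\omega_1)\otimes|0\rangle\langle0|^{\otimes a}|\psi_s\rangle\big|.\tag{S2}$$
Replacing an ensemble by its average is the approach of [12,13]. We prove the version we need.

**Lemma S1.** *Let $n$ be sufficiently large and $w\le n/10$. Suppose a protocol, given copies of $W\rho_iW^\dagger$, identifies $i$ with probability at least $2/3$ for both $i$. Then one of its circuits has $M\Gamma\ge1/3$.*

*Proof.* Fix $i$ and the random bits of the protocol. After a history of probability $p$, the posterior of $W$ has density at most $1/p$. For $0\le T\le\mathbb I$, the function $\mathrm{tr}[T(W\rho_iW^\dagger)^{\otimes k}]$ is $2k$-Lipschitz. By Eq. (S1), its posterior mean exceeds its prior mean by at most
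$$\int_0^\infty\min\{1,\ p^{-1}e^{-du^2/(192k^2)}\}\,\mathrm du=O\Big(\frac{k\,(1+\sqrt{\ln(1/p)})}{\sqrt d}\Big).$$
This bounds the trace distance between $\omega_i$ and the conditional input of the next round.

There are at most $2^{M(kn+a)}$ histories of a given length, so $\mathbb E\ln(1/p)\le M(kn+a)$. Summing over rounds, the transcript is within total variation distance
$$O\big(Mk\sqrt{M(kn+a)/d}\big)=o(1)$$
of the transcript obtained by supplying a fresh $\omega_i$ in every round. The latter transcripts for $i=0,1$ are within $\frac12M\sup\Gamma$ of each other. Success requires distance at least $1/3$ between the true transcripts, so $M\sup\Gamma\ge2/3-o(1)$. ∎

### II. Proof of Lemma 1 in END MATTER

Group the strings $s$ into classes that agree outside $C(J_0)$. Fix a class $\mathcal S$, let $\delta$ be the average of $\delta_s$ over it, and choose $r\in\mathcal S$ with $\delta_r\le\delta$. It suffices to prove $\delta\ge1/168$. Let $F$ exchange $G$ and $G'$ on the sites of $J_1$.

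#### A. Neighboring basis states differ by a symmetric operator

Fix $s\in\mathcal S$ and put $\kappa=\delta_r+\delta_s$. We construct a contraction $K_s$ on $J_1$ with
$$FK_sF=K_s,\qquad\big\||\psi_s\rangle-K_s|\psi_r\rangle\big\|^2\le10\kappa .\tag{S3}$$

Let $\tau_r=\alpha\otimes\alpha\otimes\eta$ and $\tau_s=\alpha'\otimes\alpha'\otimes\eta'$ attain $\delta_r$ and $\delta_s$. The unitary $N=U^\dagger X^{r\oplus s}U$ acts on $J_1$ and maps $|\psi_r\rangle$ to $|\psi_s\rangle$. Therefore $\|N\tau_rN^\dagger-\tau_s\|_1\le\kappa$.

Define channels on the $G$ and $E$ parts of $J_1$ by
$$\Lambda(\cdot)=\mathrm{tr}_{G'E}\big[N(\cdot\otimes\alpha^{J_1}\otimes\eta^{J_1})N^\dagger\big],\qquad\Lambda_E(\cdot)=\mathrm{tr}_{GG'}\big[N(\alpha^{J_1}\otimes\alpha^{J_1}\otimes\cdot)N^\dagger\big],$$
extended by the identity on other sites. Then $\Lambda(\alpha)$ and $\Lambda_E(\eta)$ are marginals of $N\tau_rN^\dagger$. They are thus within $\kappa$ of $\alpha'$ and $\eta'$. The global state $\zeta=(\Lambda\otimes\Lambda\otimes\Lambda_E)(\psi_r)$ satisfies
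$$\|\zeta^{J_2}-\psi_s^{J_2}\|_1\le\delta_r+3\kappa+\delta_s=4\kappa .$$

Write $\psi_s=\Pi_{\rm in}\Pi_{\rm out}$, where these projectors test that the output of $U$ agrees with $s$ inside and outside $C(J_1)$. The projector $\Pi_{\rm in}$ acts on $J_2$. The projector $\Pi_{\rm out}$ fixes $|\psi_r\rangle$ and commutes with every operator on $J_1$. Hence
$$\langle\psi_s|\zeta|\psi_s\rangle=\mathrm{tr}(\Pi_{\rm in}\zeta)\ge1-2\kappa .$$

Dilate the channels to an isometry $\mathcal V\otimes\mathcal V\otimes\mathcal V_E$ and apply it to $|\psi_r\rangle$. The environment state $\varepsilon_*$ has the same nonzero spectrum as $\zeta$, so its largest eigenvalue is at least $1-2\kappa$. It is also within $\delta_r$ of the environment state produced by $\tau_r$, which has the form $\varepsilon\otimes\varepsilon\otimes\varepsilon_E$.

This product state has a leading eigenvector $|e\rangle|e\rangle|e'\rangle$, with eigenvalue at least $1-2\kappa-\delta_r/2$. The weight of that vector in $\varepsilon_*$ is at least $1-2\kappa-\delta_r\ge1-3\kappa$. Put
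$$K_s=\langle e|\mathcal V\otimes\langle e|\mathcal V\otimes\langle e'|\mathcal V_E .$$
A union bound over the commuting tests on system and environment gives $|\langle\psi_s|K_s|\psi_r\rangle|^2\ge1-5\kappa$. Adjusting the phase of $K_s$ gives Eq. (S3).

#### B. An antisymmetric operator preserves their span

Append a purifying register in a fixed state to all the vectors. By Uhlmann's theorem there is a unit vector $|\chi\rangle$ with $\chi^{J_1}=\tau_r^{J_1}$ and $\||\chi\rangle-|\psi_r\rangle\|^2\le\delta_r$. Since $\tau_r^{J_1}$ commutes with $F$, the two subspaces
$$\mathcal K_\pm=\{B|\chi\rangle:\ B\text{ acts on }J_1,\ FBF=\pm B\}$$
are orthogonal. By Eq. (S3), the numbers $e_s=\||\psi_s\rangle-K_s|\chi\rangle\|$ satisfy $e_s^2\le20\delta_s+22\delta_r$. So $\sum_{s\in\mathcal S}e_s^2\le42\delta|\mathcal S|$.

Let $Y=(Z_1-Z_2)/2$ act at site $j$, where replica 1 lies in $G$ and replica 2 is its partner in $G'$. Then $FYF=-Y$ and $\|Y\|_\infty=1$. Thus $K_s|\chi\rangle\in\mathcal K_+$ and $YK_s|\chi\rangle\in\mathcal K_-$. If $P$ projects onto $\mathcal K_+$, we obtain
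$$\|(\mathbb I-P)|\psi_s\rangle\|\le e_s,\qquad\|PY|\psi_s\rangle\|\le e_s .$$

Let $Q=\sum_{s\in\mathcal S}\psi_s$. The operator $UYU^\dagger$ acts on $C(J_0)$, where the bits of $s\in\mathcal S$ are unrestricted. Hence $Y$ commutes with $Q$. For the same reason, $\mathrm{tr}(QY^2)/|\mathcal S|$ is the normalized trace of $Y^2$, which is $1/2$. Therefore
$$\frac{|\mathcal S|}2=\|PYQ\|_2^2+\|(\mathbb I-P)QY\|_2^2\le2\sum_{s\in\mathcal S}e_s^2\le84\,\delta\,|\mathcal S| .\qquad∎$$

### III. Proof of Theorem 1 in the main text

In each geometry, $|J_5|\le v$. We can thus greedily choose $m=\lceil n/v\rceil$ sites, none in the set $J_5$ of another. Their windows have disjoint forward cones.

Suppose for contradiction that $w<cn/v$. Then $w<cm$, $a,k\le cn$ and $D\le n$. Also $n\ge m>1/c$, so taking $c$ small makes $m$ and $n$ as large as we need.

#### A. Permutations of two copies of a basis state

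Regard $\psi_s\otimes\psi_s$ as a state of $2k$ replica registers and two auxiliary registers. Let $\mathsf L$ be the set of registers of the first factor, and $\bar{\mathsf L}$ its complement. A permutation $\sigma$ of the replica registers moves the content of register $i$ to register $\sigma(i)$. Call $\sigma$ *crossing* if
$$G=\mathsf L\cap\sigma(\bar{\mathsf L})\cap\sigma^{-1}(\mathsf L)\ne\emptyset .$$

**Lemma S2.** *Let $g$ be a crossing permutation times any Pauli $Z$ string on the auxiliary qubits. Then $\mathbb E_s|\langle\psi_s\psi_s|g|\psi_s\psi_s\rangle|\le e^{-c_1m}$ for an absolute constant $c_1>0$.*

*Proof.* In one window, put $\Omega=\psi_s^{J_2}\otimes\psi_s^{J_2}$ and $\beta=\|\Omega-g\Omega g^\dagger\|_1$. Restricting $g$ to the window makes sense because $g$ is a product over sites.

For a set $A$ of registers, let $q(A)$ be the trace-norm distance from $\Omega$ to the product states across $A|\bar A$. Then $q(\mathsf L)=q(\bar{\mathsf L})=0$, and
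$$q(\sigma^{\pm1}A)\le q(A)+\beta,\qquad\|\Omega-\Omega_A\otimes\Omega_{\bar A}\|_1\le3q(A),\qquad q(A\cap B)\le2q(A)+q(B).$$
For the last inequality, start from a nearest product state across $A|\bar A$. Replace its $A$ factor by $\Omega_A$, and then by the $A$ marginal of a nearest product state across $B|\bar B$.

The set $G'=\sigma(G)$ lies in $\mathsf L\cap\sigma(\mathsf L)$, so it is disjoint from $G$. Neither set contains an auxiliary register. The inequalities give $q(G)\le3\beta$ and $q(G')\le4\beta$. Moreover $\|\Omega_G-\Omega_{G'}\|_1\le\beta$ under the identification $\sigma$.

Split off $G$ and then $G'$ from $\Omega_{\mathsf L}$, and replace $\Omega_{G'}$ by $\Omega_G$. This shows $\delta_s\le(9+12+1)\beta$. By Lemma 1, $\mathbb E_s\beta\ge1/3696$. The root fidelity of $\Omega$ and $g\Omega g^\dagger$ is at most $1-\beta^2/8$, so its mean is at most $1-c_1$.

The overlap $|\langle\psi_s\psi_s|g|\psi_s\psi_s\rangle|$ is at most the root fidelity of the two marginals on the union of the windows. Both marginals are products over the windows, so this fidelity factorizes. The $m$ factors depend on disjoint bits of $s$ and are therefore independent. ∎

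#### B. The hard states

Choose orthonormal vectors $|\phi\rangle,|\xi_1\rangle,|\xi_2\rangle$, and put $|u\rangle=(|\phi\rangle+|\xi_1\rangle)/\sqrt2$. Let
$$\rho_0=\tfrac23\xi_1+\tfrac13\phi,\qquad\rho_1=\tfrac23u+\tfrac13\xi_2 ,$$
and let $W$ be Haar random on $\phi^\perp$. The two states have the same spectrum, and both have $\langle\phi|\rho_i|\phi\rangle=1/3$. However,
$$\langle\phi|\rho_0^t|\phi\rangle=3^{-t},\qquad\langle\phi|\rho_1^t|\phi\rangle=2^{t-1}3^{-t}.$$
These values are unchanged by $W$. They differ by at least $3^{-t}$, and by at least $1/5$ after division by $\mathrm{tr}\rho_i^t$. Either estimate in Theorem 1 therefore identifies $i$.

#### C. Averaging over the target

Put $\Delta_\phi=\omega_0-\omega_1$, which depends only on $\phi$ and is unitarily covariant. By Schur–Weyl duality,
$$\mathbb E_\phi\,\Delta_\phi\otimes\Delta_\phi=d^{-2k}\sum_\sigma x_\sigma\,\sigma .$$
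Let $y_\sigma=\mathrm{tr}[\sigma^{-1}(\Delta_\phi\otimes\Delta_\phi)]$. This does not depend on $\phi$, and $|y_\sigma|\le4$. The matrix taking $x$ to $y$ has entries $d^{-2k}\mathrm{tr}(\sigma^{-1}\sigma')$. It is nonnegative, has unit diagonal, and has row sums $\prod_{i<2k}(1+i/d)=1+O(k^2/d)$. Hence $x_\sigma=y_\sigma+O(k^2/d)$.

We claim that $y_\sigma=O(k/\sqrt d)$ unless $\sigma$ is crossing. Let $\rho=W\rho_iW^\dagger$ and $\rho'=W'\rho_{i'}W'^\dagger$, with $W,W'$ independent. Then
$$y_\sigma=\sum_{i,i'}(-1)^{i+i'}\,\mathbb E\,\mathrm{tr}\big[\sigma^{-1}(\rho^{\otimes k}\otimes\rho'^{\otimes k})\big].\tag{S4}$$
The trace is a product over the cycles of $\sigma$. A cycle inside $\mathsf L$ or inside $\bar{\mathsf L}$ contributes a factor independent of $i$. If $\sigma$ is not crossing, then in every other cycle each $\rho$ has $\rho'$ as both of its cyclic neighbors.

Let $Q=W(\xi_1+\xi_2)W^\dagger$, and define $Q'$ likewise. Each such $\rho$ may be replaced by $(\phi+Q')\rho(\phi+Q')$ without changing the trace. Now $\rho$ is supported in the range of $\phi+Q$, and $(\phi+Q')(\phi+Q)=\phi+Q'Q$. So the replacement is within $2\|Q'Q\|_\infty$ of $\phi\rho\phi=\phi/3$ in trace norm.

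The trace in Eq. (S4) is therefore within $2k\|Q'Q\|_\infty$ of a quantity independent of $i$. Since $\mathbb E\|Q'Q\|_2^2=4/(d-1)$, the claim follows.

Finally, $|0\rangle\langle0|^{\otimes a}$ is the average of all Pauli $Z$ strings. Apply the Cauchy–Schwarz inequality over $(s,\phi)$ in Eq. (S2), which has $2^ad^k$ terms, and then use Lemma S2. For every depth-$D$ circuit,
$$\mathbb E_\phi\Gamma\le2^a\sqrt{(2k)!}\,\Big(5e^{-c_1m}+O(k/\sqrt d)\Big)^{1/2}.\tag{S5}$$

#### D. Circuits that depend on the target

Consider all circuits with $a,k\le cn$ and $D\le n$, with any connectivity and any placement of auxiliary qubits. Each has at most $n^2$ gates, of dimension at most $2^{2k+a}$. These circuits have a $1/d$-net in operator norm whose size has logarithm at most $\mathrm{poly}(n)\,d^{6c}\le d^{1/4}$. Passing to the net changes $\Gamma$ by at most $4/d$.

Write $|\phi\rangle=Y|0\rangle$ with $Y$ Haar random. By covariance and $\|\Delta_\phi\|_1\le2$, the function $\Gamma$ is $4k$-Lipschitz in $Y$. Equation (S1) and a union bound give
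$$\Gamma\le\mathbb E_\phi\Gamma+2d^{-1/8}$$
for all these circuits at once. The exceptional targets have measure at most $\exp[d^{1/4}-d^{3/4}/(192n^2)]\le e^{-\sqrt d}$, and they do not depend on $t$.

For any other target, use Eq. (S5) together with $2^aM\sqrt{(2k)!}\le2^w$ and $k,m\le n$. Every circuit of the protocol then has $M\Gamma=O(2^{cm}e^{-c_2m})$ for an absolute $c_2>0$. Since $m>1/c$, this is below $1/3$ when $c$ is small, contradicting Lemma S1. ∎

### IV. Proof of Theorem 2 in the main text

For a set $S$ of replicas, let $O^S$ apply $O$ to each replica in $S$. Let $\mathrm{supp}\,\pi$ be the set of replicas moved by a permutation $\pi$ of the $k$ replicas.

#### A. Expectation values in a shallow basis

**Lemma S3.** *Let $S\subseteq\mathrm{supp}\,\pi$ have odd size, and let $g$ be $\pi$ times a Pauli $Z$ string on the auxiliary qubits. For every depth-$D$ circuit with feed-forward,*
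$$\mathbb E_s|\langle\psi_s|O^Sg|\psi_s\rangle|\le3e^{-m/2^{15}}.$$

*Proof.* For $x,y\in\mathbb F_2^k$, define
$$B(x,y)=\sum_{i\in S}x_iy_i,\qquad\mathcal F=\{(x,y):B(x+\pi x,\,y+\pi y)=1\}.$$
The bilinear form defining $\mathcal F$ is nonzero. If $i\in S$ and $\pi(i)\notin S$, take $x=y=e_i$, the $i$th unit vector. If there is no such $i$, then $S$ is a union of nontrivial cycles, one of which has odd length at least three. For $i$ in that cycle, take $x=e_i$ and $y=e_{\pi(i)}$. It follows that $\mathcal F$ contains at least a quarter of all pairs.

*Factorization.* Fix $s$, and write $|\psi\rangle=|\psi_s\rangle$ and $|\psi'\rangle=g|\psi\rangle$. For each site $j$ on which $O$ acts, let $\Pi_j$ test that the output of $U_s$ agrees with $s$ on the forward cone of $j$. This projector acts within distance $2D$ of $j$ and fixes $|\psi\rangle$. It satisfies $\Pi_jT\Pi_j=\langle\psi|T|\psi\rangle\Pi_j$ for every operator $T$ on site $j$.

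These $2m$ neighborhoods have disjoint forward cones, so $\psi$ and $\psi'$ have product marginals on them. Thus
$$|\langle\psi|O^S|\psi'\rangle|\le\Big\|\prod_j\Pi_j\,O^S|\psi'\rangle\Big\|=\prod_{i=1}^m\gamma_i,\qquad\gamma_i=\big\|\Pi_{j_i}\Pi_{j_i'}\mathrm{CZ}^S_{j_i,j_i'}|\psi'\rangle\big\|.\tag{S6}$$

*One pair.* Drop the index $i$. Let $p(x)$ be the distribution of the $k$ replica bits at site $j$ in the state $\psi$. Define
$$u_x=\Pi_j|x\rangle\langle x|_j|\psi'\rangle,\qquad\mu(x)=\sqrt{p(x)p(\pi^{-1}x)},\qquad\alpha(x)=\min\{p(\pi^{-1}x),p(x),p(\pi x)\}.$$
Define $p',u',\mu',\alpha'$ in the same way at site $j'$. Since $\|\Pi_j|x\rangle\langle x|_j\|_\infty^2=p(x)$, we can write $u_x=\mu(x)\hat u_x$ with $\|\hat u_x\|\le1$. The product property gives
$$\gamma=\Big\|\sum_{x,y}\mu(x)\mu'(y)(-1)^{B(x,y)}\,\hat u_x\otimes\hat u'_y\Big\|.\tag{S7}$$
Both $\sum\mu$ and $\sum\mu'$ are at most one, and hence each is at least $\gamma$.

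For $(x,y)\in\mathcal F$, the four signs on $\{x,\pi x\}\times\{y,\pi y\}$ multiply to $-1$. As in Tsirelson's bound [20], the signed sum of the four tensors has norm at most
$$\|\hat u'_y+\hat u'_{\pi y}\|+\|\hat u'_y-\hat u'_{\pi y}\|\le2\sqrt2 .$$
Extract each such sum from Eq. (S7) with weight $\alpha(x)\alpha'(y)/4$. The remaining weights are nonnegative, because $\alpha(x)+\alpha(\pi^{-1}x)\le2\mu(x)$. Hence
$$\gamma\le1-(1-2^{-1/2})\sum_{\mathcal F}\alpha(x)\alpha'(y).$$

Also $\alpha\le p$, and
$$\sum_x(p-\alpha)\le\|p-p\circ\pi\|_1\le2\sqrt{1-\big(\textstyle\sum\mu\big)^2}\le2\sqrt{1-\gamma^2},$$
with the same bound at $j'$. So $\theta=\sum_{\mathcal F}p(x)p'(y)$ satisfies
$$\theta\le4(1-\gamma)+4\sqrt{1-\gamma^2}\le8\sqrt{1-\gamma^2},\qquad\text{and thus}\qquad\gamma\le e^{-\theta^2/128}.\tag{S8}$$

*Averaging over the basis.* Let $H$ be the diagonal observable giving the fraction of the $m$ pairs whose replica bits lie in $\mathcal F$. It does not depend on $s$, and $\langle\psi|H|\psi\rangle=m^{-1}\sum_i\theta_i$. If this mean is at least $1/16$, then Eqs. (S6) and (S8) bound the overlap by $e^{-m/2^{15}}$.

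Otherwise, Markov's inequality shows that $\psi$ has weight at least $1/2$ in the subspace $H<1/8$. By Hoeffding's inequality, this subspace has relative dimension at most $e^{-m/32}$. The $\psi_s$ are orthonormal, so at most a fraction $2e^{-m/32}$ of them fall under this case. ∎

#### B. The hard states

Suppose $w<cm$, so that $n\ge m>1/c$. The projectors $P_\pm=(\mathbb I\pm O)/2$ have ranks $d_\pm=(1\pm2^{-m})d/2\ge d/4$. Let $\xi_\pm$ be a Haar random pure state in the range of $P_\pm$, and put
$$\rho_\pm=\frac{\xi_\pm}2+\frac{P_\mp}{2d_\mp}.$$
Then $\mathrm{tr}(O\rho_\pm^t)=\pm2^{-t}(1-d_\mp^{1-t})$, so the assumed estimate identifies the sign. The averaged inputs are
$$\omega_\pm=2^{-k}\sum_{A\subseteq[k]}\frac{P_\pm^{\otimes A}\sum_{\mathrm{supp}\,\pi\subseteq A}\pi}{d_\pm(d_\pm+1)\cdots(d_\pm+|A|-1)}\otimes\frac{P_\mp^{\otimes\bar A}}{d_\mp^{\,k-|A|}} .$$

Each summand is a state. Replacing every factor in the denominators by $d/2$ therefore costs $O(k^22^{-m})$ in trace norm. Summing over $A$ then gives $d^{-k}\sum_\pi P_\pm^{\otimes\mathrm{supp}\,\pi}\pi$. Up to that error,
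$$\omega_+-\omega_-=d^{-k}\sum_{\pi\ne\mathrm{id}}\mathbb E_S\,O^S\pi ,$$
where $S$ is a uniformly random odd subset of $\mathrm{supp}\,\pi$.

Expand the auxiliary state in $Z$ strings and apply Lemma S3. This gives
$$\Gamma\le3\cdot2^ak!\,e^{-m/2^{15}}+O(k^22^{-m}).$$
So $M\Gamma=O(2^{cm}e^{-m/2^{15}})<1/3$ for small $c$, contradicting Lemma S1. ∎

### V. Proofs of Theorem 3 and Corollary 1 in the main text

*Proof of Theorem 3.* Use the two circuits in END MATTER. For diagonal $O$, take $V=\mathbb I$ and average $\mathrm{Re}(f)\langle\mathbf b|O|\mathbf b\rangle$. By Eq. (1) this is unbiased. Its variance is at most $1$ in case (i) and $A^{2m}$ in case (ii), so Chebyshev's inequality gives the claim.

For $O=\phi$, we use [9, Corollary 1]. It gives an ensemble of depth $O(\log(n/\eta))$ on a chain, without auxiliary qubits, whose fourfold twirl lies between $1-\eta$ and $1+\eta$ times the Haar twirl in the completely positive order. Draw $V$ from it with $\eta=\epsilon/4$, and average
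$$\hat o=\mathrm{Re}(f)\big[(d+1)|\langle\mathbf b|V|\phi\rangle|^2-1\big].$$
For Haar $V$,
$$(d+1)\,\mathbb E\sum_b\langle b|V\rho^tV^\dagger|b\rangle\,|\langle b|V|\phi\rangle|^2=\mathrm{tr}\rho^t+\langle\phi|\rho^t|\phi\rangle\le2 .$$
By Eq. (1), the bias of $\hat o$ is thus at most $2\eta=\epsilon/2$.

It remains to bound the second moment. Put $\tau=V\rho V^\dagger$. We claim that, for each $b$, the probability $\Pr[\mathbf b=b,\,f\ne0\,|\,V]$ is at most a fixed nonnegative combination of products $\langle x|\tau|x\rangle\langle x'|\tau|x'\rangle$. The total weight is $d$ in case (i) and at most $2^md$ in case (ii).

In case (i), the probability equals $\sum_{x'}\langle b|\tau|b\rangle\langle x'|\tau|x'\rangle$.

In case (ii), consider one block. The probability of choosing $p$ and a given prefix $b_1,\dots,b_p$ is at most $2^{-t(p-1)}2^{t+1}/A$. Given the setting, the effect for reading the remaining bits $b_{>p}$ is at most
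$$\sum_{i=1,2}|b_{>p}\rangle\langle b_{>p}|_i=\sum_e\sum_{i=1,2}|b\oplus e\rangle\langle b\oplus e|_i ,$$
where $e$ ranges over strings supported on the first $p$ sites. Full-string settings obey the same bound with $e$ unrestricted. By Eq. (6), the effect for the output $b$ with nonzero weight is at most
$$\sum_e\lambda(e)\sum_{i=1,2}|b\oplus e\rangle\langle b\oplus e|_i,\qquad\lambda\ge0,\quad\sum_e\lambda(e)\le1 .$$
Now take the tensor product over blocks. Its coefficients sum to at most $2^m$. Each term fixes replica 1 on some blocks and replica 2 on the others, so its expectation is a sum of $d$ products of the stated form. This proves the claim.

For Haar $V$ and any state $\varrho$, convexity gives $\mathbb E\langle x|V\varrho V^\dagger|x\rangle^4\le24/d^4$. Hölder's inequality and the design property then give
$$\mathbb E\,\langle x|\tau|x\rangle\langle x'|\tau|x'\rangle\,|\langle b|V|\phi\rangle|^4\le48/d^4 .$$
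Summing over $b$ yields $\mathbb E\hat o^2=O(1)$ in case (i) and $\mathbb E\hat o^2=O((2A^2)^m)$ in case (ii). Chebyshev's inequality completes the proof. ∎

*Proof of Corollary 1.* For the upper bound, use Theorem 3(i) or (ii), whichever permits more blocks. Once $M$ exceeds a constant, this gives $m=\Omega(\min\{n,\,a+\log M\})$. For fidelities, the additive $\log n$ is absorbed when $a+\log M\le n/\log n$.

For the lower bound, $w=\Theta(a+\log M)$ because $k$ is fixed. Fidelities are covered by Theorem 1. For diagonal observables, Theorem 2 applies with $m=\lfloor n/(14D)\rfloor$ and sites spaced $7D$ apart. If this $m$ is zero, then $D>n/14$ and the bound already holds. ∎
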